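\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cV{\mathcal{V}}
\def\E{\mathsf{E}}
\def\ud{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Fragmentation of the no-trade region]{Fragmentation of the no-trade region for a perpetual American put hedged in a narrow corridor}
\author{Claude}
\date{Autonomous unpublished manuscript}

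\begin{document}

\begin{abstract}
A trader with few opportunities to rebalance is usually expected to wait inside a single band of prices, and then to move to a stock holding that depends continuously on the price. We ask whether this is true for the seller of a perpetual American put who can trade $n$ times before the stock price leaves a bounded corridor $(a,b)$, and who minimises the variance of the hedging error. When $b/a$ is sufficiently close to one we prove that it is false for every $n\ge2$. The optimal holding has jumps, and there are prices at which no admissible holding should be rebalanced. As $n$ grows these prices become dense in the corridor, and the no-trade region of every holding splits into at least $c\sqrt n$ intervals. For a bounded corridor of arbitrary width we prove a dichotomy: either the same fragmentation occurs, or the optimal holding is unique and continuous for all large $n$.
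\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the shape of the variance-optimal hedge of a perpetual American put in a Black and Scholes market. The seller may rebalance at most $n$ times before the stock price leaves a corridor $(a,b)$, where $a$ is not below the exercise boundary and $b<\infty$.

The problem with $n=1$ was introduced by Cai, De Angelis and Palczewski \cite{CDP}. Under a numerically tested assumption on the zeros of an explicit function, they show that the trader waits in a single interval of prices, whose end points are continuous and monotone functions of her holding. In their examples the optimal initial holding is unique, but its graph has a steep stretch in the middle of the corridor \cite[Section 5]{CDP}. We ask what becomes of that stretch when more trades are allowed.

We prove that, in a narrow corridor, it destroys the picture found for a single trade. Let $r$ be the interest rate and $\sigma$ the volatility, and suppose that $(1+2r/\sigma^2)\log(b/a)$ is below a small absolute constant. Then for every $n\ge2$ the optimal holding is a discontinuous function of the stock price. There are also \emph{forbidden} prices, at which the trader strictly prefers to wait whichever admissible holding she has. As $n\to\infty$ the optimal holding converges uniformly to the smooth Black and Scholes Delta, and yet its jumps become dense: on each compact subset of the corridor, every price is eventually within $C/\sqrt n$ of a jump. For large $n$ the no-trade region of every holding has at least $c\sqrt n$ connected components.

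Narrowness is needed only to produce a jump for each $n\ge2$. The multiplication of jumps takes place in any bounded corridor. We show that a single jump, for a single sufficiently large $n$, forces dense jumps and the fragmentation of the no-trade region. We do not determine which wide corridors have such a jump, and our constant is too small to cover the numerical examples of \cite{CDP}.

The mechanism is as follows. In the limit of a narrow corridor the single-trade problem is degenerate: at the midpoint a whole interval of holdings is optimal, and the steep stretch becomes vertical. A price with two optimal holdings is a concave kink of the minimal variance. That function is the stopping cost in the problem with one more trade, and it is never optimal to stop at a concave kink. Each of the two trading boundaries must therefore jump over the kink as the initial price varies, which creates a new kink on either side of the old one. To show that the kinks spread, we prove that one more trade is worth an amount of order $n^{-2}$. It follows that, away from $a$ and $b$, the new kinks lie at a distance of exact order $n^{-1/2}$ from the old one.

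Quadratic hedging with a given number of trades goes back to Martini and Patry \cite{MP} and Trabelsi and Trad \cite{TT}, who treat it by optimal stopping and prove the existence of optimal strategies. For many trades, Geiss and Geiss \cite{GG} show that random trading times do not improve the order $1/n$ of the variance. Fukasawa \cite{F} and Gobet and Landon \cite{GL} construct asymptotically efficient rules, based on exit times from a band or an ellipsoid. Those results concern the leading order of the error and do not describe the exact optimiser. In a related estimation problem, Rabi, Moustakides and Baras \cite{RMB} show that, on a fixed time horizon, a Brownian motion is best sampled when the error leaves a single symmetric envelope.

We use the reduction of one dimensional stopping problems to convex envelopes, as developed by Dayanik and Karatzas \cite{DK} and applied to multiple stopping by Carmona and Dayanik \cite{CD}. Disconnected continuation regions are known in other problems (see, e.g., \cite{AZ,GNO}), and their possible occurrence in multiple stopping is noted in \cite{LYZ}. The closest idea to ours appears in D\'ecamps, Mariotti and Villeneuve \cite{DMV}, where an investor always waits at a point of indifference between two projects. There the kink is part of the data. Here the data are smooth, and the kinks are created and multiplied by the optimisation.

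The material is arranged as follows. Section \ref{sec:form} states the problem. In Section \ref{sec:stop} we reduce it to a Brownian one and estimate the value of one more trade (Proposition \ref{prop:marg}). Section \ref{sec:hold} links jumps with forbidden prices and locates the trading boundaries. The dichotomy for general corridors is proved in Section \ref{sec:prop} (Theorem \ref{thm:dich}), and the result for narrow corridors in Section \ref{sec:narrow} (Theorem \ref{thm:narrow}). Section \ref{sec:rem} comments on the role of the width.

\section{Problem formulation and background material}\label{sec:form}

We use the model of \cite{CDP}. Under the risk neutral measure the stock price satisfies
\[
\ud S_t=rS_t\,\ud t+\sigma S_t\,\ud W_t,\qquad S_0=x,
\]
where $r,\sigma>0$ and $W$ is a Brownian motion with augmented filtration $(\cF_t)_{t\ge0}$. Set $d:=2r/\sigma^2$. The perpetual put with strike $K$ has exercise boundary $\hat a:=Kd/(1+d)$, and its price is $P(x)=d^{-1}\hat a^{1+d}x^{-d}$ for $x\ge\hat a$.

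Fix $\hat a\le a<b<\infty$. Let $\cI:=(a,b)$ and $\cH:=[P'(a),P'(b)]$, and let $\tau_\cI$ be the exit time of $S$ from $\cI$. Consider a self-financing portfolio with initial value $P(x)$ and bounded stock holding $\theta$. By It\^o's isometry (see \cite[Section 2]{CDP}), the variance of its discounted tracking error at $\tau_\cI$ is
\begin{equation}\label{eq:var}
\E_x\Big[\int_0^{\tau_\cI}e^{-2ru}f(S_u,\theta_u)\,\ud u\Big],\qquad f(x,h):=\sigma^2x^2\big(h-P'(x)\big)^2 .
\end{equation}

\begin{definition}
A strategy with $n\ge0$ trades consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_{n+1}=\tau_\cI$ and of $\cF_{\tau_j}$-measurable holdings $h_j\in\cH$, $0\le j\le n$. The stock holding is $\theta_t=h_j$ for $\tau_j<t\le\tau_{j+1}$.
\end{definition}

Projecting a holding onto $\cH$ does not increase \eqref{eq:var}, so the requirement $h_j\in\cH$ does not affect the minimal variance. Let $V_n(x,h)$ be the infimum of \eqref{eq:var} over strategies with $n$ trades and $h_0=h$, and let $\cV_n(x):=\inf_{h\in\cH}V_n(x,h)$. The functions $M$, $V$ and $\cV$ of \cite{CDP} are $\cV_0$, $V_1$ and $\cV_1$.

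\begin{definition}
For $n\ge1$ the set of optimal holdings, the jump set and the no-trade region are
\begin{gather*}
H_n(x):=\argmin_{h\in\cH}V_n(x,h),\qquad \cK_n:=\{x\in\cI: H_n(x)\text{ has more than one element}\},\\
\cC_{n,h}:=\{x\in\cI: V_n(x,h)<\cV_{n-1}(x)\}.
\end{gather*}
A price is \emph{forbidden with $n$ trades} if it belongs to $\cC_{n,h}$ for every $h\in\cH$.
\end{definition}

The name of $\cK_n$ is justified in Proposition \ref{prop:jump}.

We shall need some elementary facts about a standard Brownian motion $Y$. For an interval $J=[\alpha,\beta]$ and a point $y\in J$, let $\tau_J$ be the hitting time of $\{\alpha,\beta\}$ and write
\[
T:=(y-\alpha)(\beta-y)=\E_y[\tau_J],\qquad s:=\alpha+\beta-2y,\qquad |J|^2=s^2+4T .
\]
The function $L_J\psi(y):=\E_y[\psi(Y_{\tau_J})]$ is the chord of $\psi$ over $J$. The centred variable $X:=Y_{\tau_J}-y$ has moments
\begin{equation}\label{eq:mom}
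\E_y[X^2]=T,\qquad \E_y[X^3]=Ts,\qquad \E_y[X^4]=T(s^2+T).
\end{equation}
The formula for the Green function reads
\begin{equation}\label{eq:green}
\E_y\Big[\int_0^{\tau_J}\psi(Y_t)\,\ud t\Big]=T\,\E[\psi(Z)],
\end{equation}
where $Z$ has the triangular density on $J$ with mode $y$. Its mean is $(\alpha+y+\beta)/3$ and its variance is $(s^2+3T)/18$.

\section{A sequence of one dimensional optimal stopping problems}\label{sec:stop}

\subsection{Reduction to a Brownian problem}

Let $q_2<0<q_1$ be the roots of $q^2+(d-1)q-2d=0$, and note that $1<q_1<2$. If $\cL$ is the generator of $S$, then $x^{q_1}$ and $x^{q_2}$ are annihilated by $\cL-2r$. Let $F$ be the increasing affine function of $x^{q_1-q_2}$ that maps $[a,b]$ onto $[-1,1]$. Define $g$, $w$ and $k$ by
\[
g(F(x)):=P'(x),\qquad w(F(x)):=\lambda x^{-q_2}F'(x)^{-2},\qquad k(y,\eta):=w(y)\big(g(\eta)-g(y)\big)^2,
\]
where $\lambda>0$ is chosen so that $\min w\cdot\min (g')^2=18$. We describe a price $x$ by $y=F(x)$, and a holding $h\in\cH$ by the point $\eta\in[-1,1]$ with $g(\eta)=h$. For $v(x)=\lambda^{-1}x^{q_2}u(F(x))$ a direct calculation gives
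\begin{equation}\label{eq:conj}
(\cL-2r)v(x)+f(x,h)=\lambda^{-1}\sigma^2x^{2+q_2}F'(x)^2\big(\tfrac12u''(y)+k(y,\eta)\big).
\end{equation}
As functions of $x$, $w$ is proportional to $x^{3-d-3q_1}$ and $g'$ to $x^{-2d-2q_1}$. Hence
\begin{equation}\label{eq:sand}
k^0\le k\le\Lambda k^0,\qquad k^0(y,\eta):=18(\eta-y)^2,\qquad \Lambda:=(b/a)^{5d+7q_1-3}\le(b/a)^{11(1+d)} .
\end{equation}
We put $A:=18\Lambda$. The letters $c$ and $C$ denote positive constants that depend only on $w$ and $g$ and may change from line to line.

For $y\in J\subseteq[-1,1]$ let
\[
c_J(y,\eta):=\E_y\Big[\int_0^{\tau_J}k(Y_t,\eta)\,\ud t\Big],\qquad c_J(y):=\min_\eta c_J(y,\eta).
\]
A superscript $0$ will mean that $k$ is replaced by $k^0$. From \eqref{eq:green} and \eqref{eq:sand} we get
\begin{equation}\label{eq:cJ}
c^0_J(y)=T(s^2+3T)=T(|J|^2-T),\qquad \tfrac34T|J|^2\le c_J(y)\le\Lambda T|J|^2 .
\end{equation}
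Suppose that $y$ is interior to $J$. Let $\mu_{J,y}$ be the law of $Z$ weighted by $w$ and normalised to a probability. The unique minimiser $\Gamma_J(y)\in J$ of $c_J(y,\cdot)$ is given by $g(\Gamma_J(y))=\int g\,\ud\mu_{J,y}$, and
\begin{equation}\label{eq:square}
c_J(y,\eta)=c_J(y)+T\,\E[w(Z)]\,\big(g(\eta)-g(\Gamma_J(y))\big)^2 .
\end{equation}

If $\mu$ and $\tilde\mu$ are probabilities and $\ud\tilde\mu/\ud\mu$ is proportional to a function $\varrho$, then
\begin{equation}\label{eq:cov}
\int g\,\ud\tilde\mu-\int g\,\ud\mu=\frac1{\int\varrho\,\ud\mu}\iint_{u<v}\big(g(v)-g(u)\big)\big(\varrho(v)-\varrho(u)\big)\,\mu(\ud u)\mu(\ud v).
\end{equation}
When $\beta$ is lowered, the ratio of the new triangular density to the old one is non-increasing and not constant. By \eqref{eq:cov} and a symmetric argument for $\alpha$,
\begin{equation}\label{eq:mono}
\Gamma_{[\alpha,\beta]}(y)\text{ is strictly increasing in $\alpha<y$ and in $\beta>y$.}
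\end{equation}

Now set $U_0:=c_{[-1,1]}(\cdot,\cdot)$ and define recursively
\begin{equation}\label{eq:DP}
M_n(y):=\min_{\eta\in[-1,1]}U_n(y,\eta),\qquad U_{n+1}(y,\eta):=\min_{J\ni y}\big\{c_J(y,\eta)+L_JM_n(y)\big\}.
\end{equation}
Here $J$ ranges over closed subintervals of $[-1,1]$. The choice $J=\{y\}$ is allowed, so $U_{n+1}(\cdot,\eta)\le M_n$. The next result is the usual dynamic programming principle.

\begin{proposition}\label{prop:DP}
The functions $U_n$ and $M_n$ are continuous and vanish at $y=\pm1$. For $n\ge1$, the function $(U_n-U_0)(\cdot,\eta)$ is the greatest convex minorant of $M_{n-1}-U_0(\cdot,\eta)$. Moreover,
\begin{equation}\label{eq:ident}
V_n(x,g(\eta))=\lambda^{-1}x^{q_2}U_n(F(x),\eta),
\end{equation}
and $U_n$ is the value function of the problem with $n$ trades for $Y$ absorbed at $\pm1$, with running cost $k$ and no discounting.
\end{proposition}

\begin{proof}
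On $J$ we have $c_J(\cdot,\eta)=U_0(\cdot,\eta)-L_JU_0(\cdot,\eta)$. Thus $U_n-U_0$ is the lower envelope of the chords of $M_{n-1}-U_0$, which is the greatest convex minorant. Taking this minorant preserves continuity and boundary values, and is non-expansive in the supremum norm. The first two claims follow by induction.

Let $v_n(x,h)$ be the right-hand side of \eqref{eq:ident} and consider the process
\[
e^{-2rt}v_n(S_t,h)+\int_0^te^{-2ru}f(S_u,h)\,\ud u,
\]
stopped at $\tau_\cI$. By \eqref{eq:conj} it would be a bounded martingale if $U_n-U_0$ were affine in $y$. Since $U_n-U_0$ is a supremum of affine functions, it is a submartingale. We also have $v_n(\cdot,h)\le v_{n-1}(\cdot,h')$ for all $h,h'$. Using these facts between and at the successive trades, we see that every strategy costs at least $v_n(x,h)$.

Equality holds for the strategy that uses a minimising interval and a minimising holding in \eqref{eq:DP} at each stage. This strategy trades at finitely many possible prices, so no measurable selection is needed. The same argument applies to $Y$.
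\end{proof}

From now on we work in the coordinates $(y,\eta)$ and keep the symbols $H_n$, $\cK_n$ and $\cC_{n,\eta}$. In particular $\cC_{n,\eta}=\{U_n(\cdot,\eta)<M_{n-1}\}$ is an open subset of $(-1,1)$. A convex minorant is affine wherever it does not touch the original function. Therefore, in the sense of distributions,
\begin{equation}\label{eq:VI}
\partial_{yy}U_n(\cdot,\eta)\ge-2k(\cdot,\eta)\ \text{ on }(-1,1),\quad\text{with equality on }\cC_{n,\eta}.
\end{equation}
For the same reason, $U_n(\cdot,\eta)=c_J(\cdot,\eta)+L_JM_{n-1}$ on the closure $J$ of each component of $\cC_{n,\eta}$.

\begin{lemma}\label{lem:contact}
Each $M_n$ is concave. If $n\ge1$ and $z\in(-1,1)\setminus\cC_{n,\eta}$, then $M_{n-1}$ is differentiable at $z$ and, for all $y$,
\begin{equation}\label{eq:contact}
M_{n-1}(y)-U_n(y,\eta)\le(y-z)^2\max\{k(u,\eta): u\text{ between $y$ and $z$}\}.
\end{equation}
\end{lemma}

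\begin{proof}
The function $U_0(\cdot,\eta)$ is concave, and hence so is $M_0$. Suppose that $M_{n-1}$ is concave. At every interior point $U_n(\cdot,\eta)$ is locally touched from above by a concave function: by itself on $\cC_{n,\eta}$, and by $M_{n-1}$ elsewhere. Adding a strictly concave function to it therefore cannot produce an interior local minimum. This shows that $U_n(\cdot,\eta)$ is concave, and so is $M_n$.

Next, write
\[
\Phi:=M_{n-1}-U_n(\cdot,\eta)=M_{n-1}+(U_0-U_n)(\cdot,\eta)-U_0(\cdot,\eta).
\]
The first two terms on the right are concave, and the third has second derivative $2k(\cdot,\eta)$. Since $\Phi$ attains its minimum $0$ at $z$, neither concave term can have a kink there, and $\Phi'(z)=0$. Integrating $\Phi''\le2k(\cdot,\eta)$ twice gives \eqref{eq:contact}.
\end{proof}

\subsection{The value of one more trade}

We first show that an extra trade saves a fixed fraction of the static cost on any interval.

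\begin{lemma}\label{lem:insert}
For every $J$, $y\in J$ and $\eta$, there is a strategy that starts at $y$ with holding $\eta$, trades at most once before $\tau_J$, and costs at most $c_J(y,\eta)-cT|J|^2$ up to time $\tau_J$.
\end{lemma}

\begin{proof}
We may assume $T>0$. Let $z_1<z_2$ be the points that divide $J$ into thirds. Let $\varrho$ be the ratio of the triangular density with mode $z_2$ to that with mode $z_1$. It is non-decreasing, and equals $1/2$ on the first third and $2$ on the last. Both of these thirds have $\mu_{J,z_1}$-mass at least $c$. Hence \eqref{eq:cov} gives $g(\Gamma_J(z_2))-g(\Gamma_J(z_1))\ge c|J|$, and
\[
|g(\eta)-g(\Gamma_J(z_i))|\ge c|J|\quad\text{for some }i\in\{1,2\}.
\]
Switch to the holding $\Gamma_J(z_i)$ when $Y$ hits $z_i$. This happens before $\tau_J$ with probability at least $T/|J|^2$. By \eqref{eq:square}, applied at $z_i$, it then saves at least $c|J|^4$.
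\end{proof}

The order $1/n$ in \eqref{eq:order} below is classical (cf.\ \cite{GG,F}), and we include a proof for our random horizon. The estimate that drives the rest of the paper is \eqref{eq:marg}.

\begin{proposition}\label{prop:marg}
For $n\ge1$ and $y\in[-1,1]$ we have
\begin{gather}
\frac{3(1-y^2)^2}{n}\le M_{n-1}(y)\le\frac Cn,\label{eq:order}\\
\frac{c\,M_{n-1}(y)}{n}\le M_{n-1}(y)-M_n(y)\le\frac C{n^2}.\label{eq:marg}
\end{gather}
In particular, $M_n<M_{n-1}$ on $(-1,1)$.
\end{proposition}

\begin{proof}
Let $n\ge0$ and take the optimal strategy for $M_n(y)$ from Proposition \ref{prop:DP}. Its stage $j\in\{0,\dots,n\}$ starts at a random point $y_j$ and ends when $Y$ hits the boundary of a random interval $J_j$, with $J_n=[-1,1]$. Let $T_j$ be the corresponding value of $T$, and put $e_j:=\E_y[T_j|J_j|^2]$. Then
\begin{equation}\label{eq:stages}
\tfrac34\sum_{j=0}^ne_j\le M_n(y)\le\Lambda\sum_{j=0}^ne_j,\qquad e_j\ge4\E_y[T_j^2],\qquad \sum_{j=0}^n\E_y[T_j]=1-y^2 .
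\end{equation}

(\emph{Lower bounds}). The Cauchy--Schwarz inequality and \eqref{eq:stages} give $M_n(y)\ge3(1-y^2)^2/(n+1)$. Using Lemma \ref{lem:insert} in the stage with the largest $e_j$, we obtain
\[
M_{n+1}(y)\le M_n(y)-c\max_je_j\le M_n(y)-\frac{c\,M_n(y)}{n+1}.
\]

(\emph{Upper bound in \eqref{eq:order}}). Suppose that $M_n(y)\le a_n(4-y^2)$ for all $y$, with $0<a_n\le A$. By \eqref{eq:cJ} this holds for $n=0$ with $a_0=A$. Put $\delta^2:=a_n/(2A)$ and hold $\eta=y$ until $Y$ hits $y\pm\delta$ or is absorbed. After absorption the remaining cost is zero, while $4-z^2\ge0$ at $z=y\pm\delta$. Hence
\[
M_{n+1}(y)\le A\delta^4+a_n(4-y^2-\delta^2)\le a_{n+1}(4-y^2),\qquad a_{n+1}:=a_n-\frac{a_n^2}{16A}.
\]
Since $1/a_{n+1}\ge1/a_n+1/(16A)$, we have $a_n\le C/(n+1)$.

(\emph{Upper bound in \eqref{eq:marg}}). Fix $1\le j\le n$. Modify the optimal strategy by using the single holding $\eta=y_{j-1}$ throughout stages $j-1$ and $j$. This leaves $n-1$ trades. Stage $j-1$ now costs at most $Ae_{j-1}$. By \eqref{eq:mom} and \eqref{eq:stages}, stage $j$ costs at most
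\[
2A\,\E_y\big[T_j\big(|J_j|^2+(y_j-y_{j-1})^2\big)\big]\le2Ae_j+A\,\E_y\big[T_j^2+(y_j-y_{j-1})^4\big]\le3Ae_j+Ae_{j-1}.
\]
Thus $M_{n-1}(y)\le M_n(y)+3A(e_{j-1}+e_j)$. Averaging over $j$ gives $M_{n-1}-M_n\le CM_n/n\le C/n^2$.
\end{proof}

\section{Optimal stock holdings and trading boundaries}\label{sec:hold}

Fix $n\ge1$. We call $(J,\eta)$ an \emph{optimal pair} at $y\in(-1,1)$ if $y\in J$ and
\[
M_n(y)=c_J(y,\eta)+L_JM_{n-1}(y).
\]
The holdings that occur in optimal pairs at $y$ are exactly the elements of $H_n(y)$.

\begin{lemma}\label{lem:pair}
If $(J,\eta)$ is an optimal pair at $y$, then $y\in\cC_{n,\eta}$, $\eta=\Gamma_J(y)$, and $J$ is the closure of the component of $\cC_{n,\eta}$ that contains $y$.
\end{lemma}

\begin{proof}
Since $M_n(y)<M_{n-1}(y)$, the point $y$ lies in $\cC_{n,\eta}$ and in the interior of $J=[\alpha,\beta]$. Minimising over $\eta$ gives $\eta=\Gamma_J(y)$.

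The convex function $(U_n-U_0)(\cdot,\eta)$ lies below the chord of $M_{n-1}-U_0(\cdot,\eta)$ over $J$ and meets it at the interior point $y$. It therefore coincides with that chord on $J$. So $\alpha,\beta\notin\cC_{n,\eta}$, and the component $(\alpha_0,\beta_0)$ containing $y$ lies in $J$. The intervals $[\alpha_0,\beta]$ and $[\alpha_0,\beta_0]$ give the same chord, so they also form optimal pairs with $\eta$. Then
\[
\Gamma_{[\alpha,\beta]}(y)=\Gamma_{[\alpha_0,\beta]}(y)=\Gamma_{[\alpha_0,\beta_0]}(y),
\]
and \eqref{eq:mono} yields $\alpha=\alpha_0$ and $\beta=\beta_0$.
\end{proof}

The next lemma compares two holdings without any information on the shape of their no-trade regions.

\begin{lemma}\label{lem:cross}
Let $\eta<\eta'$ and $\Delta:=U_n(\cdot,\eta)-U_n(\cdot,\eta')$. Suppose that $y\in\cC_{n,\eta'}$ and $\Delta(y)\ge0$. Then $\Delta>0$ on $\cC_{n,\eta}\cap(y,1)$. If $\Delta(y)=0$, then also $\Delta'(y)>0$.
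\end{lemma}

\begin{proof}
Define $\bar y$ by $2g(\bar y)=g(\eta)+g(\eta')$. The difference $k(\cdot,\eta')-k(\cdot,\eta)$ is positive to the left of $\bar y$ and negative to the right. From \eqref{eq:VI} and $U_n\le M_{n-1}$ we obtain:
\begin{itemize}
\item[(a)] $\Delta$ is strictly convex on each interval in $\cC_{n,\eta'}\cap(-1,\bar y)$, and $\Delta\le0$ outside $\cC_{n,\eta'}$;
\item[(b)] $\Delta$ is strictly concave on each interval in $\cC_{n,\eta}\cap(\bar y,1)$, and $\Delta\ge0$ outside $\cC_{n,\eta}$.
\end{itemize}

Suppose first that $y<\bar y$, and let $(\alpha',\beta')$ be the component of $\cC_{n,\eta'}$ containing $y$. Since $\Delta(\alpha')\le0\le\Delta(y)$, (a) shows that $\Delta'(y+)>0$ and that $\Delta>0$ on $(y,\beta'\wedge\bar y]$. As $\Delta(\beta')\le0$, we must have $\beta'>\bar y$. Thus $\Delta>0$ on $(y,\bar y]$.

In all cases, then, $\Delta\ge0$ at $y_1:=y\vee\bar y$. Let $z>y_1$ lie in a component $(\alpha,\beta)$ of $\cC_{n,\eta}$. By (b), $\Delta$ is strictly concave on $[\alpha\vee y_1,\beta]$ and non-negative at both ends. Hence $\Delta(z)>0$, which proves the first claim.

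If $\Delta(y)=0$, then $y$ lies in both no-trade regions and $\Delta$ is $C^2$ near $y$. We have seen that $\Delta'(y)>0$ if $y<\bar y$. If $y\ge\bar y$, let $\beta$ be the right end of the component of $\cC_{n,\eta}$ containing $y$. Then $\Delta$ is strictly concave on $[y,\beta]$ and $\Delta(\beta)\ge0$, so again $\Delta'(y)>0$.
\end{proof}

\begin{proposition}\label{prop:jump}
For every $n\ge1$ the following hold.
\begin{itemize}
\item[(i)] Any selection $\eta(y)\in H_n(y)$ is non-decreasing on $(-1,1)$, and its set of discontinuities is $\cK_n$.
\item[(ii)] Every point of $\cK_n$ is forbidden with $n+1$ trades.
\item[(iii)] On $(-1,1)\setminus\cK_n$ the optimal pair $([\alpha(y),\beta(y)],\eta(y))$ is unique and continuous in $y$.
\item[(iv)] If $\cK_n=\varnothing$, then $\cC_{n,\eta(y)}=(\alpha(y),\beta(y))$ for all $y\in(-1,1)$.
\end{itemize}
\end{proposition}

\begin{proof}
By continuity of the functions in \eqref{eq:DP}, limits of optimal pairs are optimal. By Lemma \ref{lem:pair}, an optimal pair at $y$ is determined by its holding. Together with compactness, these facts give (iii) and the continuity of any selection at points outside $\cK_n$.

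Suppose that $y<z$, $\eta'\in H_n(y)$, $\eta\in H_n(z)$ and $\eta<\eta'$. Then $y\in\cC_{n,\eta'}$, $\Delta(y)\ge0$ and $z\in\cC_{n,\eta}$. Lemma \ref{lem:cross} gives $\Delta(z)>0$, which contradicts the optimality of $\eta$. Hence $\max H_n(y)\le\min H_n(z)$. So every selection is non-decreasing and jumps at each point of $\cK_n$, which completes (i).

If $\eta<\eta'$ both belong to $H_n(y)$, then $U_n(\cdot,\eta)$ and $U_n(\cdot,\eta')$ touch $M_n$ from above at $y$. Their slopes there differ by Lemma \ref{lem:cross}, so $M_n$ is not differentiable at $y$. Lemma \ref{lem:contact} now gives (ii).

For (iv), let $\eta=\eta(y)$ and suppose that $\cC_{n,\eta}$ contains a point $z>\beta(y)$. Since $\beta(\cdot)$ is continuous and $\beta(z)>z$, there is $y'\in(y,z)$ with $\beta(y')=z$. Put $\eta':=\eta(y')\ge\eta$. As $z\notin\cC_{n,\eta'}$, we have $\eta'>\eta$ and $\Delta(z)<0$. This contradicts Lemma \ref{lem:cross}, applied at $y'$. Points to the left of $\alpha(y)$ are excluded by reflection.
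\end{proof}

We now translate \eqref{eq:marg} into bounds on the trading boundaries.

\begin{proposition}\label{prop:size}
There are constants $C_1\ge1$ and $c_1\in(0,\frac12]$ such that, for all $n\ge1$:
\begin{itemize}
\item[(i)] for every $\eta$, each component of $\cC_{n,\eta}$ has length at most $C_1/\sqrt n$;
\item[(ii)] every optimal pair $([\alpha,\beta],\eta)$ at $y$ satisfies $\min\{y-\alpha,\beta-y\}\ge c_1(1-y^2)/\sqrt n$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $J$ be the closure of a component of $\cC_{n,\eta}$ and let $z$ be its midpoint. Starting from $z$, follow the strategy of Lemma \ref{lem:insert} until $\tau_J$. Then trade, and continue optimally with $n-1$ further trades. This gives
\[
M_{n+1}(z)\le U_n(z,\eta)-c|J|^4\le M_{n-1}(z)-c|J|^4 .
\]
By \eqref{eq:marg} we get $|J|^4\le C/n^2$, which is (i).

For (ii) it suffices to treat $\beta$. If $\beta=1$, then $\beta-y\ge(1-y^2)/2$. If $\beta<1$, we use \eqref{eq:contact} with $z=\beta$. Since $\eta\in[\alpha,\beta]$, part (i) gives $k(\cdot,\eta)\le AC_1^2/n$ on $[\alpha,\beta]$. Together with Proposition \ref{prop:marg} this yields
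\[
\frac{c(1-y^2)^2}{n^2}\le M_{n-1}(y)-M_n(y)\le\frac{AC_1^2}{n}(\beta-y)^2 .\qedhere
\]
\end{proof}

\begin{remark}
By Lemma \ref{lem:pair} and Proposition \ref{prop:size}(i), every $\eta\in H_n(y)$ satisfies $|\eta-y|\le C_1/\sqrt n$. In the original variables, the optimal holdings converge to the Delta $P'$ uniformly on $\cI$, with an error of at most $C/\sqrt n$.
\end{remark}

\section{Propagation of jumps}\label{sec:prop}

We show that each jump produces a new one on either side, provided there is room for it in the corridor.

\begin{lemma}\label{lem:prop}
Let $n\ge2$ and $\kappa\in\cK_{n-1}$, and put
\[
\delta_0:=\frac{c_1(1-\kappa^2)}{4\sqrt n},\qquad \delta_1:=\frac{C_1}{\sqrt n}.
\]
If $\kappa-\delta_1>-1$, then $\cK_n$ meets $[\kappa-\delta_1,\kappa-\delta_0]$. If $\kappa+\delta_1<1$, then $\cK_n$ meets $[\kappa+\delta_0,\kappa+\delta_1]$.
\end{lemma}

\begin{proof}
We prove the first claim, as the second is symmetric. Let $y_1:=\kappa-\delta_1$ and $y_0:=\kappa-\delta_0$, and suppose that $\cK_n$ misses $[y_1,y_0]$. By Proposition \ref{prop:jump}(iii), the upper boundary $\beta(\cdot)$ for $n$ trades is continuous on this interval.

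Proposition \ref{prop:size}(i) gives $\beta(y_1)\le\alpha(y_1)+\delta_1<\kappa$. On the other hand,
\[
1-y_0^2\ge1-\kappa^2-2\delta_0\ge\tfrac12(1-\kappa^2),
\]
so Proposition \ref{prop:size}(ii) gives $\beta(y_0)\ge y_0+2\delta_0>\kappa$. Hence $\beta(y)=\kappa$ for some $y$, and $\kappa\notin\cC_{n,\eta(y)}$ by Lemma \ref{lem:pair}. But $\kappa$ is forbidden with $n$ trades, by Proposition \ref{prop:jump}(ii).
\end{proof}

We state the resulting dichotomy in the original variables.

\begin{theorem}\label{thm:dich}
Let $r,\sigma,K>0$ and $\hat a\le a<b<\infty$. There are constants $c,C>0$ and $n_0$, depending on these parameters, such that exactly one of the following holds.
\begin{itemize}
\item[(I)] For every $n\ge n_0$ the optimal holding $H_n(x)$ is unique and continuous on $\cI$, and $\cC_{n,h}$ is an interval for every $h\in H_n(\cI)$.
\item[(II)] For each compact $Q\subset\cI$ and all sufficiently large $n$, every point of $Q$ lies within $C/\sqrt n$ of $\cK_n$. Moreover, for all sufficiently large $n$, the optimal holding has at least $c\sqrt n$ jumps, and $\cC_{n,h}$ has at least $c\sqrt n$ connected components for every $h\in\cH$.
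\end{itemize}
\end{theorem}

\begin{proof}
The map $F$ is bi-Lipschitz, so we may work on $[-1,1]$. Choose $n_0>C_1^2$. The two alternatives clearly exclude each other. If $\cK_n=\varnothing$ for all $n\ge n_0$, then (I) holds by Proposition \ref{prop:jump}. Suppose instead that $\cK_N\ne\varnothing$ for some $N\ge n_0$.

For $n>N$ we have $\delta_1<1$, so at least one of the two cases of Lemma \ref{lem:prop} applies to any $\kappa\in\cK_{n-1}$. Hence $\cK_n\ne\varnothing$ for all $n\ge N$. Fix $\rho\in(0,1)$ and increase $N$ so that $C_1/\sqrt N\le(1-\rho)/2$. Pick $\kappa_N\in\cK_N$ and set $\rho':=\max\{|\kappa_N|,(1+\rho)/2\}<1$.

Given a target $z\in[-\rho,\rho]$, we use Lemma \ref{lem:prop} to choose $\kappa_n\in\cK_n$ for each $n>N$. We take $\kappa_n$ to the left of $\kappa_{n-1}$ if $\kappa_{n-1}\ge z$, and to the right otherwise. By the choice of $N$ the lemma always applies, and $|\kappa_n|\le\rho'$. The $n$-th step has length between $c'/\sqrt n$ and $C_1/\sqrt n$, where $c':=c_1(1-\rho'^2)/4$. Therefore
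\[
|\kappa_n-z|\le\max\Big\{|\kappa_{n-1}-z|-\frac{c'}{\sqrt n},\ \frac{C_1}{\sqrt n}\Big\}.
\]
Put $\xi_n:=(|\kappa_n-z|-C_1/\sqrt n)^+\le2$. Since $(n-1)^{-1/2}-n^{-1/2}=O(n^{-3/2})$, we obtain
\[
\xi_n\le\Big(\xi_{n-1}-\frac{c'}{2\sqrt n}\Big)^+
\]
for all $n$ beyond an index that does not depend on $z$. The series $\sum n^{-1/2}$ diverges, so $\xi_n=0$ for all large $n$, uniformly in $z$. This is the first assertion of (II).

Now take $\rho=1/2$ and $n$ large. The closed $C_1/\sqrt n$-neighbourhoods of the points of $\cK_n$ cover $[-\frac12,\frac12]$, so $\cK_n$ has at least $\sqrt n/(2C_1)$ points. For every $\eta$ we have $\cK_n\subseteq\cC_{n+1,\eta}$, so the corresponding neighbourhoods of the components of $\cC_{n+1,\eta}$ also cover $[-\frac12,\frac12]$. Each of them has length at most $3C_1/\sqrt n$, by Proposition \ref{prop:size}(i). There are thus at least $\sqrt n/(3C_1)$ components.
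\end{proof}

\section{Narrow corridors}\label{sec:narrow}

In this section we exclude alternative (I) when $\Lambda$ is close to one. By \eqref{eq:sand},
\begin{equation}\label{eq:comp}
U_n^0\le U_n\le\Lambda U_n^0,\qquad M_n^0\le M_n\le\Lambda M_n^0\qquad\text{for all }n\ge0.
\end{equation}
The results of Section \ref{sec:stop} on the Brownian problem apply to $k^0$, for which $w=18$ and $g(y)=y$. In particular each $M_n^0$ is concave, and it is even by symmetry. From \eqref{eq:cJ} we have $M_0^0(y)=(1-y^2)(3+y^2)$.

\subsection{The limit problem with a single trade}

\begin{proposition}\label{prop:one}
For the running cost $k^0$ we have
\begin{equation}\label{eq:M1}
M_1^0(y)=\tfrac12(1-y^2)(5-2|y|+y^2)\le\min\big\{\tfrac52-|y|,\ \tfrac56M_0^0(y)\big\}.
\end{equation}
For $0<|y|<1$ the unique optimal holding is $y/2+\sgn(y)/6$, whereas $H^0_1(0)=[-\frac16,\frac16]$.
\end{proposition}

\begin{proof}
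Since $M_0^0(y)=3-2y^2-y^4$, formulae \eqref{eq:mom} and \eqref{eq:cJ} give
\begin{equation}\label{eq:gain}
c_J^0(y)+L_JM_0^0(y)=M_0^0(y)-2T(1+3y^2+2ys-T).
\end{equation}
Notice that the terms in $s^2$ have cancelled. At $y=0$ the right-hand side is $3-2T(1-T)$. Its minimum $5/2$ is attained by every interval with $T=1/2$. The corresponding holdings $(\alpha+\beta)/3$ fill $[-\frac16,\frac16]$.

For $0<y<1$ and fixed $T>0$, the right-hand side of \eqref{eq:gain} is strictly decreasing in $s$. If $\beta<1$ we can raise both $\alpha$ and $\beta$ while keeping $T$ fixed, so an optimal interval has $\beta=1$. The subtracted term then equals $2(1-y^2)(y-\alpha)(1+\alpha)$, which has its unique maximum at $\alpha=(y-1)/2$. This gives the formula for $M_1^0$ and the holding $(\alpha+y+1)/3=y/2+1/6$. Negative $y$ follow by symmetry.

Finally, $M_1^0(y)=\frac52-|y|-2y^2+|y|^3-\frac12y^4$ and $3(5-2|y|+y^2)\le5(3+y^2)$. These give the two inequalities in \eqref{eq:M1}.
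\end{proof}

\begin{remark}
As $b/a\to1$ with $d$ fixed, $U_1\to U_1^0$ uniformly by \eqref{eq:comp}. Hence, for $0<|y|<1$, the rescaled optimal holding of the single-trade problem converges to $y/2+\sgn(y)/6$. The rescaled Delta is $\eta=y$. The limit is flatter than the Delta on each half of the corridor and jumps at the midpoint. This accounts for the shape observed numerically in \cite[Section 5]{CDP}.
\end{remark}

\subsection{Two or more trades}

A perturbation of $k^0$ may smooth out the kink of $M_1^0$. A small one, however, leaves the midpoint forbidden.

\begin{lemma}\label{lem:seed}
If $\Lambda\le1.003$, then $y=0$ is forbidden with two trades.
\end{lemma}

\begin{proof}
Take $J=[-\delta,\delta]$ with $\delta=1/36$. Then $c^0_J(0,\eta)=18\eta^2\delta^2+3\delta^4$. For $|\eta|\le1$, \eqref{eq:comp} and \eqref{eq:M1} give
\[
U_2(0,\eta)\le\Lambda\big(18\delta^2+3\delta^4+\tfrac52-\delta\big)<2.487\,\Lambda<\tfrac52\le M_1(0).\qedhere
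\]
\end{proof}

For small $n$ the no-trade intervals may be too long for Lemma \ref{lem:prop} to apply. A forbidden point could then lie inside every optimal interval, and no boundary would have to cross it. The next lemma rules this out for all $n\ge2$ at once.

\begin{lemma}\label{lem:half}
Let $\Lambda\le1.003$ and $n\ge2$. For $y$ sufficiently close to $-1$, the interval of every optimal pair at $y$ is contained in $[-1,0)$. For $y$ sufficiently close to $1$, it is contained in $(0,1]$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:sand} is invariant under reflection, so it suffices to prove the first claim. Let $y=-1+\eps$ with $0<\eps<1$, and let $([\alpha,\beta],\eta)$ be optimal at $y$.

(\emph{The lower boundary}). By \eqref{eq:marg} and the concavity of $M_{n-1}$,
\[
M_{n-1}(y)-M_n(y)\ge c\,\eps\,M_{n-1}(0)/n .
\]
If $\alpha>-1$, then \eqref{eq:contact} with $z=\alpha$ bounds the left-hand side by $4A\eps^2$. Hence $\alpha=-1$ for small $\eps$.

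(\emph{The upper boundary}). For $z\in(0,2]$ put
\[
R(z):=M^0_{n-1}(z-1),\qquad \phi(z):=z^3+R(z)/z .
\]
For $J=[-1,z-1]$, \eqref{eq:cJ} gives $c^0_J(y)+L_JM^0_{n-1}(y)=\eps\phi(z)+O(\eps^2)$, uniformly in $z\in[\eps,2]$. Suppose that $\beta\ge0$ along a sequence $\eps\to0$. Then \eqref{eq:sand} and \eqref{eq:comp} imply $\inf_{[1,2]}\phi\le\Lambda\inf\phi$. Since $n\ge2$, we have $M^0_{n-1}\le M^0_1\le5/2$, and so $\inf\phi\le\phi(1)\le7/2$. Therefore
\begin{equation}\label{eq:contra}
\inf_{[1,2]}\phi\le\inf\phi+0.0105 .
\end{equation}

Now fix $z\in[1,2)$ and let $z':=\min\{2-z,0.96\}$. The function $R$ is concave and symmetric about $1$, so $R(z')\le R(z)$. Hence
\[
\phi(z)-\phi(z')\ge(z-z')\Big[z^2+zz'+z'^2-\frac{R(z)}{zz'}\Big].
\]
If $z\le1.04$, then $z'=0.96$ and $z-z'\ge0.04$. The square bracket is at least $2.8816-2.5/0.96>0.277$.

If $z>1.04$, then $z'=2-z$ and $z-z'>0.08$. In this case $zz'(z^2+zz'+z'^2)=M_0^0(z-1)$. By \eqref{eq:M1}, the bracket is at least $\frac16(z^2+zz'+z'^2)\ge\frac12$.

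In both cases $\phi(z)\ge\inf\phi+0.011$, and by continuity this extends to $z=2$. This contradicts \eqref{eq:contra}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:narrow}
Let $r,\sigma,K>0$ and $\hat a\le a<b$, and assume that
\begin{equation}\label{eq:narrow}
(1+d)\log(b/a)\le\eps_0:=1/4000 .
\end{equation}
Then for every $n\ge2$:
\begin{itemize}
\item[(i)] some price in $\cI$ is forbidden with $n$ trades;
\item[(ii)] the no-trade region $\cC_{n,h}$ is disconnected for some holding $h$ that is optimal at some price;
\item[(iii)] the optimal holding is not unique at some price, and it has no continuous selection on $\cI$.
\end{itemize}
Moreover, alternative (II) of Theorem \ref{thm:dich} holds. Thus the jumps of the optimal holding and the forbidden prices become dense in $\cI$ as $n\to\infty$, and for all large $n$ every no-trade region $\cC_{n,h}$, $h\in\cH$, has at least $c\sqrt n$ connected components.
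\end{theorem}

\begin{proof}
By \eqref{eq:sand} we have $\Lambda\le e^{11/4000}<1.003$. Lemma \ref{lem:seed} gives (i) for $n=2$.

Suppose that $\kappa$ is forbidden with $n\ge2$ trades. We may assume $\kappa\ge0$, as the other case is symmetric. By Lemma \ref{lem:half} there are a point $y$ and an optimal pair $([\alpha,\beta],\eta)$ at $y$ with $y<\beta<0\le\kappa$. The points $y$ and $\kappa$ belong to $\cC_{n,\eta}$, while $\beta$ does not. This proves (ii).

It follows from Proposition \ref{prop:jump}(iv) that $\cK_n\ne\varnothing$, and Proposition \ref{prop:jump}(i) gives (iii). Proposition \ref{prop:jump}(ii) then gives (i) for $n+1$, which closes the induction.

Since $\cK_n\ne\varnothing$ for all $n\ge2$, alternative (I) of Theorem \ref{thm:dich} fails, and (II) holds. The statement about forbidden prices follows from Proposition \ref{prop:jump}(ii).
\end{proof}

\section{Remarks on the width of the corridor}\label{sec:rem}

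After Proposition \ref{prop:DP} we used only that $w$ is continuous and positive, that $g$ is $C^1$ with $g'>0$, and that $k^0\le k\le\Lambda k^0$. The width of the corridor matters only through $\Lambda$. For example, take the Bachelier model $\ud S_t=\sigma\,\ud W_t$ with zero interest rate, and the claim with price $S_t^2-\sigma^2t$. An affine change of variables gives $k=k^0$ on any bounded corridor. In that model the conclusions of Theorem \ref{thm:narrow} hold with no restriction on the width.

For the put, the constant in \eqref{eq:narrow} comes from the crude comparison \eqref{eq:comp}, and we have not tried to optimise it. We do not know whether alternative (I) of Theorem \ref{thm:dich} occurs for some wide corridor. Nor do we have an upper bound on the number of jumps. Lemma \ref{lem:prop} gives two successors for each jump away from the ends of the corridor, but different jumps may share a successor, so the true rate of growth remains open.

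\end{document}
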